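\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\marg}{marg}
\newcommand{\E}{\mathsf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Filter}{\text{{\sc Filter}}}

\title{Near-linear Greedy Influence Maximization \\ by Random Order and Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Graph-based influence functions are defined by a dense matrix of
utilities that is too expensive to write down. The main result of Cohen
(2016) is that, for any submodular top-$\ell$ aggregation, an
approximate greedy sequence can be computed with near-linear work from
two oracles, reverse sorted access and forward search. The argument
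there maintains weighted samples dynamically as seeds are added.

We give a short, self-contained proof with an algorithm that maintains
no samples. It is threshold greedy in random order, where weak
candidates are discarded, using fresh randomness, at positions
$1,2,4,8,\ldots$ of the order. The analysis consists of a Chernoff bound
and one potential function. It recovers the $(1-\epsilon)$ guarantee for
every greedy step, the approximation ratio for every prefix, and the
bound $O(\ell n\epsilon^{-1}\log^2 n)$ on forward search calls.
\end{abstract}

\section{Introduction}

In influence maximization we look for a small {\em seed set} $S$ of
items with a large value $\Inf(S)$, where $\Inf$ is monotone and
submodular. The greedy algorithm repeatedly adds an item of largest
{\em marginal influence}
$$\Inf(i\mid S)=\Inf(S\cup\{i\})-\Inf(S)\ .$$
For all $s$ simultaneously, its first $s$ items achieve a
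$1-(1-1/s)^s$ fraction of the optimum for that size \cite{NWF}. The
fraction drops by at most $\epsilon$ if each step is only within a factor
$1-\epsilon$ of the best one.

Following Kempe, Kleinberg, and Tardos \cite{KKT}, influence is often
built from pairwise {\em utilities} that are read off a graph. A sparse
graph can define quadratically many nonzero utilities, so a near-linear
algorithm must ignore almost all of them. The SKIM algorithm of Cohen,
Delling, Pajor, and Werneck does so by sampling. It was developed for
reachability \cite{SKIM} and then for distances \cite{timed}, and
Buchnik and Cohen adapted it to reverse ranks \cite{BC}. Cohen
\cite{Cohen16} unified these designs in a meta-algorithm that accesses
utilities through two oracles and lets each element benefit from its
$\ell$ best seeds.

The meta-algorithm keeps a weighted sample for every item up to date
throughout the run. This takes inverted lists, each split into three
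segments, three priority queues, and routines that move entries between
segments. The analysis adapts that of \cite{timed} and uses the premise
that each seed is nearly uniform among the near-maximizers. It also
applies concentration bounds to samples that have already influenced the
choice of seeds.

Spaeh, Haris, Ene, and Nguyen \cite{SHEN} point out that this last
dependence is a gap in the analysis of \cite{SKIM}. For reachability,
with or without a hop limit, they obtain near-linear time by running a
low-adaptivity algorithm \cite{CDK} with fresh sketches in each of
$O(\epsilon^{-2}\log^2 n)$ rounds. They estimate the influence of all
prefixes of a random permutation and add a block of seeds whose
{\em average} gain is large. Seddighin \cite{Seddighin} and Zhang
\cite{Zhang} give near-linear algorithms for the Independent Cascade
model with a given budget. These three results do not address general
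utilities, top-$\ell$ aggregation, or the quality of each greedy step.

\subsection*{Contribution and outline}

We prove the main result of \cite{Cohen16}, stated below as
Theorem~\ref{main:thm}, with a much simpler algorithm. For each of
$O(\epsilon^{-1}\log n)$ thresholds, we scan the items in random order
and select each candidate whose {\em exact} marginal influence meets the
threshold. Whenever the position in the scan is a power of two, we use a
fresh sample to discard candidates that have fallen below the threshold.

Each sample is used once, for a fixed seed set. So there is nothing to
maintain and no dependence to control, and we never estimate the
influence of a set of items. The only question is the cost of the exact
evaluations that end in rejection. Doubling answers it: an item evaluated
at position $t$ would have been {\em accepted} at position
$\lceil t/2\rceil$, and it was equally likely to appear there. Hence the
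bound on the expected cost of accepted items, multiplied by two, covers
all evaluations.

The components have clear precedents. Decreasing thresholds are from
Badanidiyuru and Vondr\'ak \cite{BV}. Combining them with filtering and
random permutations is standard in low-adaptivity maximization
\cite{CDK}, and \cite{SHEN} does so with fresh sketches. Our estimator is
the one of \cite{timed,Cohen16}, used statically. Geometrically growing
prefixes of a random order were used for greedy independent sets by
Blelloch, Fineman, and Shun \cite{BFS}. The principle that randomly
ordered pruned searches seldom revisit a node appears in
\cite{Cohen97,EHS} and, for approximate greedy, in
\cite[Theorem~2.1]{timed}. What we add is the charging of rejected
searches described above, and a potential function that handles
top-$\ell$ aggregation and an adaptively shrinking candidate set
together. The only result we quote is the Chernoff bound.

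We make no claim about SKIM itself. Since we resample, we may well use
more reverse sorted accesses than SKIM does. Their number is described in
\cite{Cohen16} only as near-linear, and we give an explicit near-linear
bound.

Sections~\ref{inf:sec} and~\ref{oracles:sec} define the influence
functions and the oracles. Section~\ref{greedy:sec} contains the
algorithm and the proof. Section~\ref{graph:sec} comments on graphs.

\section{Influence functions}\label{inf:sec}

There are $n\ge2$ {\em items}, $m$ {\em elements}, and utilities
$u_{ij}\ge0$ of item $i$ to element $j$, not all zero. With the multiset
$U_{Sj}=\{u_{ij}\mid i\in S\}$, influence is
$$\Inf(S)=\sum_j F(U_{Sj})\ .$$
The aggregation $F$ is {\em submodular top-$\ell$} \cite{Cohen16}, where
$1\le\ell\le n$. This means that:
\begin{itemize}
\item $F(\emptyset)=0$ and $F(\{a\})=a$;
\item $F(A)$ depends only on the $\ell$ largest values in $A$;
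\item $F(A)\ge F(B)$ if $A$ dominates $B$ entry by entry, once both are
sorted in decreasing order and padded with zeros;
\item $F$ is submodular.\footnote{In \cite{Cohen16} submodularity is part
of the verbal description of the class. We list it because the other
conditions do not imply it: consider the largest value plus twice the
second largest.}
\end{itemize}
In particular, $\Inf(i\mid S)$ never increases as $S$ grows.

For the current seed set $S$, define
\begin{align*}
\marg_j(x)&=F(U_{Sj}\cup\{x\})-F(U_{Sj})\ ,\\
z_{ij}&=\ell-|\{h\in S\mid u_{hj}\ge u_{ij}\}|\ .
\end{align*}
Thus $\Inf(i\mid S)=\sum_j\marg_j(u_{ij})$ for $i\notin S$. We call
$z_{ij}$ the {\em credit} of $i$ at $j$. Credits, too, never increase.

\begin{lemma}\label{basic:lemma}
The function $\marg_j$ is nonnegative and non-decreasing. If
$\marg_j(u_{ij})>0$ then $z_{ij}\ge1$. Fewer than $\ell$ seeds have
positive credit at $j$.
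\end{lemma}
\begin{IEEEproof}
For $x\ge y$, the multiset $U_{Sj}\cup\{x\}$ dominates
$U_{Sj}\cup\{y\}$, which dominates $U_{Sj}$. If $z_{ij}\le0$, inserting
$u_{ij}$ does not change the $\ell$ largest values. If $\ell$ seeds had
positive credit, the one of least utility among them would have credit at
most $0$.
\end{IEEEproof}

As in \cite{Cohen16}, each element keeps a {\em digest} holding the
$\ell$ largest values of $U_{Sj}$. A {\em digest operation} evaluates
$\marg_j$ or inserts a value. It takes $O(\ell)$ time when $F$ can be
evaluated on a sorted list in linear time.

\section{Oracle access to utility values}\label{oracles:sec}

Utilities are available through the two oracles of \cite{Cohen16}.
Opening or closing an oracle, or requesting one entry, counts as a
{\em call}.

\subsection{Reverse sorted access}
For an element $j$, this oracle lists the pairs $(i,u_{ij})$ by
non-increasing utility. We may look at the next utility before deciding
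whether to {\em pop} the pair.

\subsection{Forward search}
For an item $i\notin S$, this oracle returns $(j,u_{ij})$ for every $j$
with $\marg_j(u_{ij})>0$. We also allow it to return other elements with
$z_{ij}\ge1$, as the accounting in \cite{Cohen16} does. No element is
returned twice. One search gives $\Inf(i\mid S)$ exactly and tells us
which digests to update if $i$ becomes a seed.\footnote{If the search
omits an element with $z_{ij}\ge1$, its digest misses a value of marginal
utility zero. This is harmless. By monotonicity and submodularity, that
value also adds nothing to any larger multiset, so all later values of
$\marg_j$ are unaffected. Credits always refer to the full set $S$.}

\section{Greedy maximization}\label{greedy:sec}

Fix $0<\epsilon<1$ and a constant $c\ge1$. Put $\delta=\epsilon/6$,
$\beta=1+3\delta$, and
\begin{align*}
P&=1+\lceil 3\log_\beta n\rceil &&=O(\epsilon^{-1}\log n)\ ,\\
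R&=P\,(1+\lfloor\log_2 n\rfloor) &&=O(\epsilon^{-1}\log^2 n)\ ,\\
k&=\lceil 3\delta^{-2}\ln(Rn^{c+1})\rceil &&=O(\epsilon^{-2}\log(n/\epsilon))\ .
\end{align*}
Algorithm~\ref{main:alg} has $P$ {\em phases} and runs $\Filter$ a total
of $R$ times. All random draws are independent.

\begin{algorithm}[t]
\caption{Random order with doubling}\label{main:alg}
\DontPrintSemicolon
$S\gets\emptyset$;\quad $W\gets\sum_j\max_i u_{ij}$\;
\For{$\theta=W/\beta,\ W/\beta^2,\ \ldots,\ W/\beta^P$}{
  $C\gets$ all items\;
  $\pi\gets$ a uniformly random order of all items\;
  \For{$t=1,\ldots,n$}{
    \lIf{$t\in\{1,2,4,\ldots\}$}{$C\gets C\cap\Filter(\theta)$}
    \If{$\pi(t)\in C$}{
      $g\gets\Inf(\pi(t)\mid S)$, by forward search\;
      \lIf{$g\ge\theta$}{append $\pi(t)$ to $S$, update digests}
    }
  }
}
\Return{$S$, then the other items in any order}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Filter(\theta)$}
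\DontPrintSemicolon
$X_i\gets0$ for all items $i$\;
\ForEach{element $j$}{
  draw $r_j$ uniformly from $(0,1]$\;
  open reverse sorted access for $j$\;
  \While{there is a next utility $u$, and $x\gets\frac{k}{\theta}\marg_j(u)$ is at least $r_j$}{
    pop its item $i$;\quad $X_i\gets X_i+\max\{1,x\}$\;
  }
  close the access\;
}
\Return{$\{i\notin S\mid X_i\ge(1+\delta)k\}$}
\end{algorithm}

Let $\OPT_s$ be the largest influence of a set of $s$ items.

\begin{thm}\label{main:thm}
For any utilities and any submodular top-$\ell$ aggregation,
Algorithm~\ref{main:alg} satisfies the following with probability at
least $1-n^{-c}$.
\begin{enumerate}
\item[(a)] Each seed, when selected, has at least $1-\epsilon$ times the
largest marginal influence. At termination, all marginal influences are
at most $\OPT_1/n^2$.
\item[(b)] For every $1\le s\le n$, the first $s$ items of the output have
influence at least $(1-(1-1/s)^s-\epsilon)\OPT_s$.
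\end{enumerate}
Its expected cost is bounded as follows.
\begin{enumerate}
\item[(c)] There are at most $nP$ forward searches, and each element is
returned by $O(\ell\epsilon^{-1}\log^2 n)$ of them.
\item[(d)] The total number of oracle calls, digest operations, and other
elementary steps is
$$O\big((kn+\ell m)\,\epsilon^{-1}\log^2 n\big)\ .$$
\end{enumerate}
It stores $O(n+\ell m)$ numbers and has one oracle open at a time.
\end{thm}

In \cite{Cohen16}, $n$ also bounds the number of elements. In that case
(c) is the bound of $O(\ell n\epsilon^{-1}\log^2 n)$ forward search calls
stated there. We may then also read $k$ in (d) as
$O(\epsilon^{-2}\log n)$. This is immediate for $\epsilon\ge1/n$, and for
smaller $\epsilon$ we can filter exactly by reading all
$nm=O(n\epsilon^{-2})$ utilities.

\subsection{Filtering}

Call a run of $\Filter(\theta)$ {\em correct} if it returns every item
with $\Inf(i\mid S)\ge\beta\theta$ and no item with
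$\Inf(i\mid S)<\theta$.

We use the Chernoff bound in the following form \cite[Chapter~1]{DP}. Let
$X$ be a sum of independent variables with values in $[0,1]$, and let
$0<\delta<1$. If $\E X\le\mu$ then
$\Pr[X\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}$. If $\E X\ge\mu$ then
$\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.

\begin{lemma}\label{filter:lemma}
For any $S$ and $\theta>0$, a run of $\Filter(\theta)$ is correct with
probability at least $1-n^{-c}/R$. An item $i\notin S$ is popped at most
$k\Inf(i\mid S)/\theta$ times in expectation, and each element pops fewer
than $\ell$ seeds.
\end{lemma}
\begin{IEEEproof}
Let $x_{ij}=\frac k\theta\marg_j(u_{ij})$. By Lemma~\ref{basic:lemma},
these values are non-increasing along the list of $j$. So $j$ pops
exactly the items with $x_{ij}\ge r_j$. These have positive credit, so
fewer than $\ell$ of them are seeds.

Let $i\notin S$. Element $j$ pops $i$ with probability
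$\min\{1,x_{ij}\}$. Its contribution to $X_i$ is a Bernoulli variable of
mean $x_{ij}$ if $x_{ij}<1$. Otherwise it is the constant $x_{ij}$, which
we split into constants in $[0,1]$. Hence the Chernoff bound applies to
$X_i$, and
$$\E X_i=\sum_j x_{ij}=k\Inf(i\mid S)/\theta$$
also bounds the expected number of pops.

If $\Inf(i\mid S)<\theta$, use the upper tail with $\mu=k$. If
$\Inf(i\mid S)\ge\beta\theta$, use the lower tail with $\mu=\beta k$,
noting that $(1-\delta)\beta\ge1+\delta$. Either way, $i$ is
misclassified with probability at most
$e^{-\delta^2k/3}\le n^{-c-1}/R$. Seeds have marginal influence $0$ and
are never returned. A union bound over the items completes the proof.
\end{IEEEproof}

Each run draws new ranks $r_j$, so the lemma holds conditionally on
everything before that run. The event $\mathcal G$ that all $R$ runs are
correct therefore has probability at least $1-n^{-c}$.

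\begin{lemma}\label{phase:lemma}
If the runs of $\Filter$ in the phase with threshold $\theta$ are
correct, then after that phase all marginal influences are below
$\beta\theta$.
\end{lemma}
\begin{IEEEproof}
During the phase, every item is removed from $C$, rejected by the exact
test, or selected. Its marginal influence is then below $\beta\theta$,
below $\theta$, or zero, respectively, and it never increases.
\end{IEEEproof}

\subsection{Counting forward searches}

\begin{lemma}\label{forward:lemma}
In one phase, the expected number of forward searches that return a given
element $j$ is at most $4\ell\ln(1+\ell n)+1$.
\end{lemma}
\begin{IEEEproof}
Let {\em time $t$} be the moment just before the test $\pi(t)\in C$, and
let time $n+1$ be the end of the phase. Let $L_t$ be the set of items
$i\notin\{\pi(1),\ldots,\pi(t-1)\}$ that at time $t$ satisfy
$$i\in C,\qquad \Inf(i\mid S)\ge\theta,\qquad z_{ij}\ge1\ .$$
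A condition that fails stays false for the rest of the phase, so
$L_1\supseteq L_2\supseteq\cdots$.

The {\em history} at time $s$ consists of the earlier phases, the items
$\pi(1),\ldots,\pi(s-1)$, and the ranks drawn so far. It determines
$L_s$. Given this history, each of $\pi(s),\ldots,\pi(n)$ is uniform over
the $n-s+1$ remaining items. So for $s\le t\le n$,
\begin{equation}\label{sym:eq}
\Pr[\pi(t)\in L_s]=q_s,\quad\text{where } q_s=\frac{\E|L_s|}{n-s+1}\ .
\end{equation}

{\em Accepted items.} Consider the potential
$\Phi_t=1+\sum_{i\in L_t}z_{ij}$, with credits taken at time $t$. It is
non-increasing and lies in $[1,1+\ell n]$. Condition on the history at
time $t$ and write $\lambda=|L_t|$, so that $\Phi_t\le\ell(\lambda+1)$.

If $\pi(t)=h\in L_t$, then $h$ is selected. Every $i\in L_t$ with
$u_{ij}\le u_{hj}$ then loses a credit, and its contribution to the
potential drops by at least one, whether or not it stays in $L_{t+1}$.
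There are at least $\lambda(\lambda+1)/2$ such pairs $(h,i)$, counting
$i=h$. Since $\ln\Phi_t-\ln\Phi_{t+1}\ge(\Phi_t-\Phi_{t+1})/\Phi_t$, the
conditional expected decrease of $\ln\Phi$ is at least
$$\frac{1}{n-t+1}\cdot\frac{\lambda(\lambda+1)/2}{\ell(\lambda+1)}
=\frac1{2\ell}\cdot\frac{\lambda}{n-t+1}\ .$$
Taking expectations and summing over $t$ gives
\begin{equation}\label{pot:eq}
\sum_{t=1}^n q_t\le2\ell\ln(1+\ell n)\ .
\end{equation}
Neither \eqref{sym:eq} nor \eqref{pot:eq} assumes that $\Filter$ is
correct.

{\em All searched items.} Suppose that $\mathcal G$ holds and that a
search from $\pi(t)$ returns $j$. Let $b$ be the largest power of two not
exceeding $t$, so $b\ge\lceil t/2\rceil$. The item $\pi(t)$ survived the
filtering at position $b$. Hence at time $b$ it was in $C$ and had
marginal influence at least $\theta$. Its credit at $j$ is positive at
time $t$, and so was positive at time $b$. Therefore
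$$\pi(t)\in L_b\subseteq L_{\lceil t/2\rceil}\ .$$
When $\mathcal G$ fails there are still at most $n$ searches. So by
\eqref{sym:eq}, the expected number that return $j$ is at most
$$\sum_{t=1}^n q_{\lceil t/2\rceil}+n\Pr[\neg\mathcal G]
\ \le\ 2\sum_{s=1}^n q_s+1\ ,$$
and \eqref{pot:eq} gives the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main:thm}}

The value $W$ is computed with $O(m)$ reverse calls. Since
$\Inf(\{i\})=\sum_j u_{ij}$, we have $\OPT_1\le W\le n\,\OPT_1$.
Throughout a phase with threshold $\theta$, provided that $\Filter$ was
correct in the previous phase,
\begin{equation}\label{inv:eq}
\max_i\Inf(i\mid S)\le\beta^2\theta\ .
\end{equation}
For the first phase this follows from $\OPT_1\le W$, and for the others
from Lemma~\ref{phase:lemma}.

(a) Assume $\mathcal G$. A selected item has marginal influence at least
$\theta$. By \eqref{inv:eq}, this is at least
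$\beta^{-2}\ge1-\epsilon$ times the maximum. By Lemma~\ref{phase:lemma},
the final marginal influences are at most
$W/\beta^{P-1}\le W/n^3\le\OPT_1/n^2$.

(b) This follows from (a) by the usual argument \cite{NWF}. Let $S$ be the
final seed set, which is nonempty by (a), and let $S_t$ be the first $t$
items of the output. Monotonicity and submodularity give
$$\OPT_s-\Inf(S_t)\le s\max_i\Inf(i\mid S_t)\ .$$
If $s\le|S|$, each of the first $s$ steps therefore multiplies the gap to
$\OPT_s$ by at most $1-(1-\epsilon)/s$, and
$$\big(1-(1-\epsilon)/s\big)^s\le(1-1/s)^s+\epsilon$$
because $x^s$ is $s$-Lipschitz on $[0,1]$. If $s>|S|$, then $s\ge2$. At
most $n-1$ items lie outside $S$, so the gap is at most
$$\frac{n-1}{n^2}\OPT_1\le\frac14\OPT_s\le(1-1/s)^s\,\OPT_s\ .$$

(c) Each phase makes at most $n$ searches. Sum
Lemma~\ref{forward:lemma} over the $P$ phases and use $\ell\le n$.

(d) If \eqref{inv:eq} holds when a run of $\Filter$ starts, its expected
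cost is $O(kn+\ell m)$ by Lemma~\ref{filter:lemma}. The opposite case has
probability at most $1/n$ and costs $O(nm)$, which adds $O(m)$ to the
expectation. So the $R$ runs cost $O((kn+\ell m)R)$. The remaining work
is $O(n)$ for each phase and each intersection, and $O(1)$ operations for
each element returned by a forward search. By (c), this is
$O((n+\ell m)R)$.

Finally, we store only $S$, $C$, $\pi$, the counters $X_i$, the digests,
and the result of one forward search.
\hfill$\blacksquare$

\medskip
The proof also covers elements with weights $w_j>0$: multiply $\marg_j$
and the $j$th term of $W$ by $w_j$.

\section{Graph-based utility}\label{graph:sec}

Graph searches that implement the two oracles for reachability, distance,
approximate reverse-rank, and survival-threshold utility are described in
\cite{Cohen16}. Theorem~\ref{main:thm} does not depend on the
implementation. In a graph, however, the cost of a call depends on node
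degrees. Our bounds hold for each item and each element separately, so
they can be weighted accordingly. We illustrate this for
$u_{ij}=\alpha(d_{ij})$, where $\alpha$ is non-increasing and $d$ is the
shortest-path distance in a simple graph with $n$ nodes and edge set $E$.

A pruned Dijkstra search from $i$ scans the edges out of $j$ only if
fewer than $\ell$ seeds $h$ have $d_{hj}\le d_{ij}$. The proof of
Lemma~\ref{forward:lemma} needs only that any two items are comparable at
$j$, so it applies verbatim when credits are defined by distances. Each
edge is thus scanned $O(\ell R)$ times by forward searches, in
expectation.

For reverse access, sort the adjacency lists in advance and keep in the
heap only the next unused edge of each popped node. A search then touches
the edges between popped nodes and at most one more edge per popped node.
Fewer than $\ell^2$ of the former join two seeds, and we charge each of
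the others to an endpoint outside $S$. By Lemma~\ref{filter:lemma} and the
argument for (d), a run of $\Filter$ touches $O(k(|E|+n)+\ell^2n)$ edges
in expectation. For polylogarithmic $\ell$ and $1/\epsilon$, the whole
computation is therefore near-linear in the size of the graph.

\end{document}
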